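# A refinement operator for function-free Horn clauses that is optimal up to a polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niblett showed that Shapiro's refinement operator on reduced clauses is incomplete. He suggested that a complete top-down search must pay for its completeness with redundant hypotheses.

We show that over a fixed finite function-free signature the price is at most polynomial. We construct a single complete refinement operator which produces only reduced clauses and has the following property. Take any set of clauses closed under generalization, given by a membership test of unit cost, and any bound $n$ on the number of literals. Top-down search lists its members within the bound, up to equivalence, in time polynomial in $n$ and in the number of clauses that *every* procedure testing clauses within the bound must output or test. No restriction is placed on the shape of the clauses.

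## 1 Introduction

Shapiro's Model Inference System [14] searches Plotkin's subsumption order [12] from general to specific, replacing each refuted clause by its refinements. To avoid examining one hypothesis in many forms, Shapiro generated only reduced clauses. Niblett [11] and van der Laag and Nienhuys-Cheng [7] showed that his operator misses some of them. Niblett restored completeness with an operator $\rho_1$ that admits non-reduced clauses. He concluded that one seems forced to choose between efficiency and completeness, and asked which restrictions of the logic allow a complete operator without redundancy.

Reaching every reduced clause is not the difficulty: an operator that does so, using inverse reduction, is given in [7]. The difficulty is the cost of the search. No operator is locally finite, proper and complete between all pairs of comparable clauses [8], and better behaved operators have been obtained by weakening subsumption [1, 4]. Among results on running time, the closest to ours are those of Ramon and Nijssen [13] and of Dries and Nijssen [3]. The former list monotone classes of graphs with polynomial delay, but up to isomorphism rather than subsumption equivalence. The latter list frequent patterns up to subsumption equivalence in incremental polynomial time, when the patterns are rooted trees.

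The purpose of this paper is to show that excluding function symbols other than constants is restriction enough. For each such finite signature we give a complete operator on reduced clauses whose running time, on every search problem, is polynomial in the size bound and in a lower bound valid for all search procedures that respect it. The running time includes all reduction and duplicate tests. Testing a clause against the data counts as one step. We also show that, with size measured in literals, efficiency cannot be had in the form of polynomial branching.

### 1.1 Organization of this paper

Sections 2 and 3 review subsumption and define the search problem. The results are stated in Section 4. Section 5 divides clauses into tame and wild ones and describes the minimal wild clauses. Section 6 gives lower bounds on the work needed near a wild clause, and Section 7 gives a matching algorithm. The operator is defined and the results are proved in Section 8. Section 9 discusses what remains open.

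## 2 Subsumption

Fix a finite signature of predicate symbols and constants. The constants hidden in $O(\cdot)$ depend only on the signature. The language $\mathcal L$ consists of the definite clauses and the empty clause $\square$. We identify alphabetic variants. The *size* $|C|$ is the number of literals of $C$. A *subclause* is obtained by deleting body literals, and $C-A$ is $C$ without the body literal $A$.

We write $C\le D$, and say that $C$ *subsumes* or is *more general than* $D$, if $C\theta\subseteq D$ for some substitution $\theta$. Mutual subsumption is *equivalence*, written $C\cong D$. A clause is *reduced* if it is equivalent to no proper subclause. Every clause retracts onto a reduced subclause, its *reduction*, and equivalent reduced clauses are variants [12, 6].

We view a clause as a relational structure. Its *elements* are its variables and all the constants of the signature. Its *atoms* are its body literals together with some unary atoms called *labels*: a label $h_i$ on the $i$th argument of the head, and a label naming each constant. Clauses with different head predicates are incomparable, so we treat one head predicate at a time. Then each label occurs exactly once, and $C\le D$ holds exactly when there is a homomorphism $C\to D$. When we build a structure that lacks some labels, we make it a clause by putting each missing label on a new element.

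Two elements are adjacent if they occur in a common atom. Distance, connectedness and treewidth refer to this graph. We use two standard facts.

* If $X$ has bounded treewidth, the existence of a homomorphism $X\to Y$ is decidable in polynomial time [5]. This remains true if the images of some elements are prescribed and only the graph on the other elements has bounded treewidth.
* A connected bipartite graph can be *folded* onto a path $v_0,\dots,v_\ell$ with $\ell\ge1$, starting from any nonempty set of vertices on one side. A vertex at distance $d$ from the set goes to $v_d$ if $d\le\ell$, and otherwise to $v_\ell$ or $v_{\ell-1}$ according to parity. In particular the graph retracts onto each of its shortest paths of positive length [6].

## 3 The search problem

A search problem consists of a bound $n\ge2$ and a set $F\subseteq\mathcal L$ which contains $\square$ and is closed under generalization. In model inference $F$ is the set of clauses false in the intended model. In frequent query discovery [2] it is the set of clauses that cover enough examples. A procedure may *test*, in one step, whether a clause of size at most $n$ is in $F$. It must list the reduced clauses of $F$ of size at most $n$.

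**Definition 1** *A clause $D$ with $|D|\le n$ is* exposed *if every strictly more general clause of size at most $n$ is in $F$. The number of reduced exposed clauses is $E(F,n)$.*

Within the size bound, the exposed clauses are the members of $F$ and the most general non-members. In model inference these are the false hypotheses and the most general true ones.

Every procedure that is correct for all $F$ needs at least $E(F,n)$ steps on each $F$. This is the border argument of Mannila and Toivonen [9]. The reduced members of $F$ must be output. If $D\notin F$ is exposed and nothing equivalent to $D$ is tested, then the procedure cannot distinguish $F$ from $F\cup\{C\mid C\le D\}$.

## 4 Refinement operators

We follow [11, 14], taking subsumption as the order and the number of literals as the measure of size.

**Definition 2** *A* refinement operator *$\rho$ assigns to each clause $C$ a set of clauses $D$ with $C\le D$ and $|C|<|D|$. Those of size at most $n$ form $\rho(C)(n)$. The operator is* complete *if every reduced clause can be reached from $\square$. It is* non-redundant *if it produces only reduced clauses.*

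An operator is used as in Figure 1.

```
seen = {□};  queue = [□]
while queue is not empty do
    remove a clause C from queue and test it
    if C is in F then
        output C
        for each D in ρ(C)(n) do
            if D has no variant in seen then
                add D to seen and to queue
```

Figure 1: Top-down search

Redundancy can be very expensive. Suppose that there are no constants and that $F$ consists of the generalizations of $a\leftarrow p(X,Y)$. Every clause outside $F$ is subsumed by one outside $F$ of size at most 3, so $E(F,n)$ is bounded. Yet Niblett's $\rho_1$ generates every clause with head $a$ whose body is a bipartite graph of $n-1$ edges, all directed from one side to the other. These are $n^{\Omega(n)}$ equivalent clauses, no two of them variants.

The central result is the following.

**Theorem 1** *For every finite function-free signature there are a complete non-redundant refinement operator $\rho_2$ and a constant $e$ with the following property. For every search problem $(F,n)$, the search of Figure 1 with $\rho_2$ outputs each reduced clause of $F$ of size at most $n$ exactly once, and can be carried out in $(n\cdot E(F,n))^e$ steps. The clauses tested are reduced and pairwise inequivalent, and they include every reduced exposed clause.*

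The second result shows that the non-members of $F$ cannot be dropped from the bound, and that no bound on branching could replace it.

**Theorem 2** *Suppose that some predicate has arity at least 2. There is a set $F$, closed under generalization, which has $n^{O(1)}$ reduced clauses of size at most $n$ and satisfies $E(F,n)\ge 2^{n/2}/n^{O(1)}$. For every complete non-redundant operator $\rho$ and every $n$, some clause $C$ has $|\rho(C)(n)|\ge 2^{n/2}/n^{O(1)}$.*

Some clauses must therefore have many refinements. The idea behind $\rho_2$ is to give $C$ many refinements only when $C\in F$ by itself forces $E(F,n)$ to be large.

## 5 Tame and wild clauses

The division made here is modelled on oriented paths. Under homomorphism, those of height at most three form a chain of zigzags, while higher ones have a much richer order [10, 6].

### 5.1 Blocks and zones

A *port* is a pair $(p,i)$ of a predicate or label and one of its argument positions. An element is *marked* if it occurs at two different ports. It is *plain* if it is unmarked and occurs in exactly two atoms, both binary. Otherwise it is *special*. We write $k(X)$ for the number of atoms of $X$ that contain a special element.

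A *place* is a pair $(x,\alpha)$ where $x$ occurs at the non-unary port $\alpha$. Join two places if they belong to a common atom. The components of this graph are the *blocks*. All atoms of a block have the same predicate, and a binary block is a bipartite graph whose edges are its atoms. The place $(x,\alpha)$ *carries the mark* $(\alpha,\beta)$ for each other port $\beta$, unary or not, at which $x$ occurs. The marks of a block are those carried by its places.

A block can be *collapsed* onto any atom with the same predicate, by sending each place to the argument at its port. Maps defined block by block give a homomorphism provided they agree at marked elements and respect the unary atoms.

A *hinge* is a set $\{\alpha,\beta\}$ of two non-unary ports. If $\gamma$ is one of them, $\bar\gamma$ is the other. A *node* of the hinge is a pair $(B,\gamma)$ such that the block $B$ has the mark $(\gamma,\bar\gamma)$, which we call the *hinge mark* of the node. The nodes $(B,\alpha)$ and $(B',\beta)$ are adjacent if some element $x$, called a *junction*, has $(x,\alpha)\in B$ and $(x,\beta)\in B'$. The components of this graph are the *zones*. Each mark $\mu$ of $B$ other than the hinge mark gives the node $(B,\gamma)$ a *name*. If the second port of $\mu$ is a label, the name is that label. Otherwise the name is $(\gamma,\mu)$.

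**Definition 3** *A structure is* wild *if it has*

*(a) a block of arity at least 3 with two different marks, or*

*(b) a binary block with three different marks, or*

*(c) a zone with two different names.*

*Otherwise it is* tame. *The clause $\square$ is tame. For a wild clause $C$, the least size of a wild subclause is $w(C)$.*

Homomorphisms send blocks into blocks and zones into zones, preserving marks and names. So if $C\le D$ and $C$ is wild, then $D$ is wild and $w(D)\le w(C)$. In particular $w$ is the same for equivalent clauses.

Niblett's counterexample $a\leftarrow p(A,B,C)\wedge p(D,E,C)\wedge p(F,G,E)\wedge p(F,B,H)$ is a single ternary block in which the variable $E$ gives two marks. It is a *minimal wild* clause: it is wild and all its proper subclauses are tame.

### 5.2 Tame clauses

A *step* is a triple $(p,i,j)$, where $i\ne j$ are positions of $p$. A word of $m$ steps determines a *chain* from $x_0$ to $x_m$. If the $l$th step is $(p,i,j)$, then the $l$th atom has predicate $p$, the element $x_{l-1}$ at position $i$, the element $x_l$ at position $j$, and new elements elsewhere. The chain is *straight* if it has no marked element. To *cap* an end $x$ at port $\alpha$ with the mark $(\alpha,\beta)$ is to add an atom with $x$ at port $\beta$ and new elements elsewhere. A *zigzag* is a straight binary chain whose ends are capped with different marks.

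**Lemma 1** *The reduced tame clauses have bounded treewidth. There are $n^{O(1)}$ of size at most $n$, and they can be listed in time $n^{O(1)}$.*

**Proof** We show that each component $X$ of a tame clause is equivalent to a zigzag or to a structure with $O(1)$ atoms. This is clear if $X$ has no block. Otherwise every element has a place, and so occurs at no more than three ports.

Suppose first that some $x$ occurs at three ports $\alpha,\beta,\varepsilon$, with $\alpha$ non-unary. If $\beta$ and $\varepsilon$ are unary, the block of $(x,\alpha)$ has no further marks and is the only block. If instead $\beta$ is non-unary, the two nodes of the hinge $\{\alpha,\beta\}$ at $x$ get names from $(\alpha,\varepsilon)$ and $(\beta,\varepsilon)$. Hence $\varepsilon$ is a label and is the only name in their zone, so this zone contains all the blocks of $X$. In both cases $X$ collapses onto three atoms at $x$.

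Now let every element occur at no more than two ports. Call a block with two marks a *link*. Links are binary. If there is no link, then $X$ has a single block or a single zone, and it collapses onto one atom or onto two atoms at a marked element.

Otherwise take a link, with marks $\mu$ and $\nu$. The named nodes of a zone have the same name, and therefore the same hinge mark and the same other mark. (If the name is a label, the labelled element has only one place and there is only one named node.) Since $X$ is connected, all links have the marks $\mu,\nu$. Every other block is an unnamed node of a zone which meets links only at places carrying $\mu$, or only at places carrying $\nu$.

Let $\ell\ge1$ be the least distance within a link from a place carrying $\mu$ to one carrying $\nu$. The zigzag of length $\ell$ with these caps maps to $X$. For the converse, fold each link onto its chain, starting from the places carrying $\mu$. Then collapse each other block onto one of the two atoms at the appropriate end of the zigzag. This proves the claim.

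The components of a reduced clause are pairwise incomparable, and each embeds in any structure equivalent to it. Zigzags with the same caps are comparable. So a reduced tame clause has $O(1)$ components, each of bounded size or a connected part of a zigzag. We list all such clauses and keep those that are tame and reduced. Both checks take polynomial time, the second because the treewidth is bounded. ■

### 5.3 Minimal wild clauses

**Definition 4** *A* seed *is a clause of one of the following forms. All chains are nonempty and share only the elements indicated, and no label is used twice.*

1. *A* tripod *consists of three straight binary chains starting at a common place, with their far ends capped with three different marks.*
2. *A* rod *is a straight chain $M$ of arity at least 3 from $y$ to $y'$, with its ends capped with different marks.*
3. *A* route *has a chain $M$ from $y$ to $y'$ made of straight chains, each beginning and ending at the same port of a given hinge, the two ports alternating. Let $y$ and $y'$ occur in $M$ at $\bar\gamma$ and $\bar\gamma'$. In an* open *route, straight binary chains $S$ and $S'$ start at $(y,\gamma)$ and $(y',\gamma')$, and their far ends are capped so as to give the nodes $(S,\gamma)$ and $(S',\gamma')$ two different names. In a* closed *route $\gamma'=\bar\gamma$, and $S=S'$ is one straight binary chain from $(y,\gamma)$ to $(y',\gamma')$.*

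*In a rod or route $M$ is the* middle. *A* joint *is an element shared by consecutive atoms of $M$ which is marked or occurs in an atom of arity at least 3. We require $M$ to have at least three atoms and at least one joint. The* stub *is obtained by deleting all atoms of $M$ except the first and the last. A tripod has no joints and an empty middle.*

Every seed is wild. In a closed route the two names are $(\gamma,(\bar\gamma,\gamma))$ and $(\bar\gamma,(\gamma,\bar\gamma))$.

**Definition 5** *A clause $U$ is a* copy *of the seed $W$ if some homomorphism from $W$ onto the atoms of $U$ has the following property. After at most $c$ atoms of $W$ are set aside, it is injective on atoms, and it identifies two elements only if they occur at the same port in consecutive atoms of arity at least 3.*

Here $c$ is a constant large enough for Lemma 2. Thus, apart from $O(1)$ atoms, a copy consists of $O(1)$ chains in which neighbouring atoms of arity at least 3 may share extra arguments. If $W$ has $J$ joints and a middle of $m$ atoms, the following facts are immediate.

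* **(C1)** $|W|-c\le|U|\le|W|$, and $U$ has bounded treewidth. Only $O(1)$ elements of $U$ occur in a binary atom and in no other atom.
* **(C2)** Every element of $U$ occurs in $O(1)$ atoms, and $k(U)=O(J+1)$.
* **(C3)** The copies of $W$ can be listed in time $2^{O(m)}|W|^{O(1)}$.

**Lemma 2** *Every minimal wild clause $U$ is a copy of a seed.*

**Proof** We find walks in the blocks of $U$ which, with atoms witnessing the marks at their ends, form the image of a seed. This image is wild, so it is all of $U$. A chain that would be too short is padded by going back and forth in one atom. We set aside the labels, the caps, the padding, and the first and last atoms of the walks called *outer* below, of which there are at most three. It remains to control the identifications.

If a block has two marks $(\alpha,\lambda)$ and $(\alpha',\lambda)$ with the same label $\lambda$, it also has $(\alpha,\alpha')$ and $(\alpha',\alpha)$. So in cases (a) and (b) we may choose marks that use no label twice.

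*Case (a).* The outer walk is a shortest walk between places carrying two such marks in a block of arity at least 3. It gives a rod. Its atoms $A_1,\dots,A_m$ are distinct. Suppose that $x$ occurs in $A_i$ at $\alpha$ and in $A_j$ at $\beta$, with $i\le j$. If $\alpha=\beta$ then $j\le i+1$, since otherwise $(x,\alpha)$ gives a short cut. If $\alpha\ne\beta$, the marks $(\alpha,\beta)$ and $(\beta,\alpha)$ lie at distance at most $j-i+1$, so $i=1$ and $j=m$.

*Case (b).* Take a smallest tree in the block containing places that carry the three marks. It is the union of three outer walks from a common place, and gives a tripod. Suppose that both places of some element lie on the tree. The path between them is wild by (c), so it contains every body literal of $U$. The two places are then the ends of the tree, and their atoms have been set aside.

*Case (c), when (a) and (b) fail.* Each node has at most one name, and named nodes are binary. Take a path $(B_0,\gamma_0),\dots,(B_m,\gamma_m)$ in a zone, with differently named ends and with $m$ least. The inner nodes have no names. So the inner blocks have one mark each, are distinct, and differ from $B_0$ and $B_m$.

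Choose a junction $y_i$ between the nodes $i-1$ and $i$, for $1\le i\le m$. For $0<i<m$ choose a walk $S_i$ in $B_i$ from $(y_i,\gamma_i)$ to $(y_{i+1},\gamma_i)$. If $B_0\ne B_m$, choose two outer walks, from $(y_1,\gamma_0)$ and from $(y_m,\gamma_m)$, to places carrying the other marks of $B_0$ and $B_m$. If $B_0=B_m$, choose one outer walk from $(y_1,\gamma_0)$ to $(y_m,\gamma_m)$. Make these choices so that the total length is least.

This gives an open or a closed route. We pad the beginning of its middle by going back and forth from $y_1$, first at $\bar\gamma_0$ and then at $\gamma_0$. The walks are shortest walks and lie in different blocks, so identifications at equal ports are as in case (a).

Suppose that $x$ occurs at two different ports in atoms that are not set aside. In the open case an inner place of an outer walk can carry only the hinge mark of its node, or the walk could stop there. In the closed case each mark of $B_0$ is the hinge mark of one of its two nodes, and the two places of $x$ are not both on the outer walk, as in case (b). In either case $x$ is a junction between two nodes of the path. These are consecutive, say $i-1$ and $i$, since $m$ is least. Replacing $y_i$ by $x$ now shortens the walks, unless the two occurrences are in the two atoms at which the walks meet. In that event they are occurrences of the same element of the seed. ■

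It follows that $w(C)$, and a wild subclause of that size, can be found in polynomial time. For each set $Q$ of at most $c$ body literals of $C$, give cost 0 to the labels and the members of $Q$, and cost 1 to the other atoms. Find a seed and a homomorphism to $C$ for which the total cost, summed over the atoms of the seed, is least. Once the caps and the ends of its $O(1)$ chains are fixed, this is a shortest path problem. The cost plus $|Q|+1$ is at least the size of the image, and by Lemma 2 it equals $w(C)$ for some $Q$.

## 6 Clauses that cannot be avoided

An *excursion* is a chain with word $(p,i,j)(p,j,i)$. At every joint $x$ there are two excursions $P$ and $Q$ with different first steps, each of which maps onto an atom of the middle with both ends going to $x$. If $x$ is marked we use its two ports. Otherwise we use two values of $j$. To *insert* a chain at $x$ is to separate the two occurrences of $x$ and join them by that chain.

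Let $W$ be a rod or route with middle $M$. A *filling* is a connected structure $N$ containing $y$ and $y'$ which has a homomorphism to $M$ fixing these two elements. Replacing $M$ by $N$ gives a clause $W[N]\le W$. A path through the atoms of a structure has a word of steps, and homomorphisms preserve this word.

**Lemma 3** *Suppose that $y$ and $y'$ are at the same distance $d$ in the fillings $N$ and $N'$. Every homomorphism $W[N]\to W[N']$ fixes $y$ and $y'$, and sends each path of length $d$ from $y$ to $y'$ in $N$ to a path in $N'$.*

**Proof** For a rod the filling is the only block with two marks, and these are carried only at $y$ and $y'$ respectively.

For a route, the blocks of the filling are unnamed nodes of a zone whose other nodes are $(S,\gamma)$ and $(S',\gamma')$. We call this the *main* zone. It is the only zone with two names, so each of its named nodes maps to itself. Their hinge marks are carried only at $y$ and $y'$ respectively, so these elements are fixed.

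Cut the path into pieces lying in single blocks. Each piece begins and ends at a place carrying the hinge mark of its node. A piece sent into $S$ or $S'$ therefore has both ends sent to the same element. Omitting all such pieces would leave a path shorter than $d$ from $y$ to $y'$ in $N'$, so there are none. ■

The next lemma measures how many hypotheses fit into a given amount of spare size. Its second construction uses the familiar method of replacing the edges of a graph by a fixed gadget [6]. What we need is that the seed, however long, is paid for only once.

**Lemma 4** *There are constants $\delta>0$ and $s_0$ such that, for $s\ge s_0$, every seed $W$ with $J$ joints is subsumed by at least $(s+J)^{\delta s}$ inequivalent clauses of size at most $|W|+s$.*

**Proof** Suppose first that $J\ge s^2$, and let $j=\lfloor s/2\rfloor$. Choose $j$ joints. At each, insert an excursion whose first step differs from the next step of the middle. Different choices give different words of the same length, as one sees at the first joint where they differ. By Lemma 3 the resulting clauses are inequivalent. There are $\binom Jj\ge J^{j/2}$ of them, which suffices.

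For $J<s^2$ it suffices to find, for all large $q$, at least $q^q$ inequivalent generalizations of size $|W|+O(q)$. Let $\mathcal A$ be a family of $q$ four-element subsets of $\{1,\dots,q\}$, none contained in a residue class modulo 3. For large $q$ there are at least $\binom{q^2}{q}\ge q^q$ such families. Form a graph with *terminals* $\tau_0,\tau_1,\tau_2$, vertices $v_1,\dots,v_q$, and a vertex $z_I$ for each $I\in\mathcal A$. Its edges are

$$v_iv_{i+1}\ \ (i<q),\qquad v_i\tau_{i\bmod 3}\ \ (i\le q),\qquad z_Iv_i\ \ (i\in I).$$

Replace each edge by an excursion $P$, specified below, to obtain $H_{\mathcal A}$. Its terminals are pairwise at distance 6. We form $W_{\mathcal A}$ by attaching $H_{\mathcal A}$, at its terminals, to a *frame*.

* For a tripod, the frame is obtained by splitting the centre into three terminals, one for each leg. The excursion $P$ starts at the port of the centre.
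* For a rod or route, separate the two occurrences of one joint and join them by three parallel chains, with words $PPPP$, $PQPP$ and $QPPP$. The terminals are the midpoints of these chains.

In both cases $W_{\mathcal A}\le W$ and $|W_{\mathcal A}|=|W|+O(q)$. In the frame no two terminals are at distance less than 8.

Let $g:W_{\mathcal A}\to W_{\mathcal A'}$ be a homomorphism. We claim that $g$ fixes the terminals. For a tripod, only one block has three marks, so $g$ fixes the capped ends. Each terminal lies on a shortest path from the end of its leg to another capped end, and is the only element in that position on such a path. So it is fixed. For a rod or route we have a filling with exactly three shortest paths from $y$ to $y'$, one through each terminal. Their words differ, so Lemma 3 shows that each is fixed.

The paths of length 6 from $\tau_a$ to $\tau_{a+1}$, with subscripts modulo 3, are those through $v_i$ and $v_{i+1}$ with $i\equiv a$. Hence $g(v_i)=v_{\varphi(i)}$, where $\varphi(i+1)=\varphi(i)+1$ for all $i<q$. So $\varphi$ is the identity.

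For $I\in\mathcal A$, the element $g(z_I)$ is now within distance 2 of all four $v_i$ with $i\in I$. A vertex $v_j$ is this close to at most three of them, an inner element of an excursion to at most two, a terminal only to those in one residue class, and any other element of the frame to none. So $g(z_I)=z_I$ and $I\in\mathcal A'$. Thus $\mathcal A=\mathcal A'$. ■

Lemma 4 applies when $F$ contains a seed. We also need a bound when $F$ is only known to contain a stub.

**Lemma 5** *Let $W$ be a rod or route with stub $\Sigma$, and let $f:X\to W$ be a homomorphism.*

1. *If $X$ is tame, then $X\to\Sigma$.*
2. *If $X$ is wild and $f$ is injective on atoms, then $f$ is an isomorphism. In particular $W$ is minimal wild and $\Sigma$ is tame.*

**Proof** (1) For a rod, each block of $X$ sent into the middle has at most one mark. Collapse it onto the last atom of the middle if it has the mark carried at $y'$, and onto the first atom otherwise. This agrees with $f$ at marked elements, and we keep $f$ elsewhere.

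For a route, a block with no marks is a whole component of $X$. If it is sent into the middle, collapse it onto one of the two atoms of $\Sigma$ at $y$. Every other block sent into the middle is an unnamed node of a zone sent into the main zone. Such a zone has at most one name. If it has the name of $(S',\gamma')$, send all its junctions to $y'$. Otherwise send them to $y$. This agrees with $f$ on its named nodes. Collapse each of its unnamed nodes onto the appropriate atom of $\Sigma$ at $y'$ or $y$, and keep $f$ elsewhere.

(2) Each element of $W$ has at most two occurrences. If $f$ misses an atom or identifies two elements, then $X$ maps to a structure obtained from $W$ by separating the two occurrences of some element. In the case of a rod, no block of this structure has two marks. In the case of a route, either a named node of the main zone is lost or loses its name, or the two named nodes fall into different zones. So the structure is tame, a contradiction. ■

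**Lemma 6** *If $F$ contains the stub $\Sigma$ of a rod or route, then $2^{(n-|\Sigma|)/2}\le n^{O(1)}E(F,n)$.*

**Proof** We may assume that $n-|\Sigma|$ exceeds a large constant. There is a seed with stub $\Sigma$ and a middle of bounded length. For a rod take a short straight chain between the two required ports. For a route take three or four excursions at alternating ports of the hinge.

Fix a joint of this seed, marked in the case of a route, and insert there a word $u\in\{P,Q\}^j$. The result $W_u$ is again a seed with stub $\Sigma$. Choose $j$ as large as possible subject to $|W_u|\le n$. Then $j=(n-|\Sigma|)/2-O(1)$ and $|W_u|\ge n-1$. By Lemma 3 the $2^j$ clauses $W_u$ are inequivalent.

Let $X_u$ be reduced and most general among the wild clauses of size at most $n$ that subsume $W_u$. Any strictly more general clause of size at most $n$ is tame. By Lemma 5 it subsumes $\Sigma$, and so lies in $F$. Thus $X_u$ is exposed.

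It remains to show that a clause $X$ equals $X_u$ for only $n^{O(1)}$ words $u$. A homomorphism $X\to W_u$ is onto the atoms, because $W_u$ is minimal wild. So it identifies at most one pair of atoms. Unifying this pair, if there is one, gives a wild structure which maps to $W_u$ injectively on atoms. By Lemma 5 that structure is isomorphic to $W_u$. Hence $X$ and the pair determine $u$. ■

## 7 Reduced extensions of a wild clause

There are $n^{O(s)}$ ways to add $s$ literals to a clause. When the seed is long and has few joints, this is more than Lemma 4 can pay for. We show that in a reduced clause the new literals can be attached only in a small region.

Unless it lies in a cycle of plain elements, a plain element is an inner element of a unique *stretch*: a path in a binary block whose ends are special and whose inner elements are plain. A structure $X$ has $O(k(X))$ special elements and at most $k(X)$ stretches. Consequently:

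* **(D)** At most $O((k(X)+1)(R+1))$ elements of $X$ lie within distance $R$ of a given element.

Adding or deleting one atom increases $k(X)$ by $O(1)$ at most.

**Lemma 7** *Let $D$ be reduced and wild, with $|D|\le w(D)+s$, and let $t=k(D)+s+1$. There is a set of $O(1)$ elements, called* anchors, *such that every special element of $D$ is within distance $O(t^2)$ of an anchor or of a marked element.*

**Proof** Since $D$ is reduced it has no cycle of plain elements. Call a stretch *long* if it has more than $s+4$ atoms. Remove the atoms and the inner elements of all long stretches, and call the components of what remains *clusters*. Together they have $O(t^2)$ atoms. It suffices to show that only $O(1)$ clusters contain no element marked in $D$, and to put an anchor in each of these.

Let $K$ be such a cluster. Its *exits* are the ends of long stretches that lie in it, counted with multiplicity.

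If $K$ has no exit, it is a component of $D$ without marks. As $D$ is reduced it is a single atom, and there is at most one such component for each predicate or label.

If $K$ has an exit, it lies in a binary block. If it has exactly one, then $K$ and the first atom of the stretch collapse onto the second atom, so $D$ is not reduced.

If $K$ has exactly two exits, add to it the first atom at each exit. The resulting bipartite graph retracts onto a shortest path between the two new elements. Since $D$ is reduced, the graph is this path. Then all elements of $K$ are plain, whereas the ends of stretches are special.

It remains to count the clusters with three or more exits. Choose places that witness that $D$ is wild. In cases (a) and (b) these are at most three places of one block. Otherwise take a shortest path in a zone as in Lemma 2, and choose both places of each junction $y_i$ and two places giving the names. Every block then has at most two chosen places, except for one block which has at most four.

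Deleting all but the first and last atoms of a long stretch leaves a clause of size less than $w(D)$, which is tame. The deletion preserves the chosen places and their marks. It must therefore separate two chosen places within their block. So in each block the long stretches are the edges of a tree, whose vertices are the remaining pieces of the block, and every leaf of which contains a chosen place. One of these trees has at most four leaves and the others have at most two. Hence at most two pieces altogether have three or more exits. A cluster with an exit and no marked element is such a piece. ■

**Lemma 8** *Let $C$ be reduced and wild, with $|C|\le n$. Let $U$ be a wild subclause of size $w(C)$, and put $s=n-w(C)$ and $t=k(U)+s+2$. In time $n^{O(1)}t^{O(s)}$ one can list all reduced $D$ such that*

$$|D|\le n,\qquad w(D)=w(C),\qquad D-A\cong C\ \text{ for some body literal }A.$$

*For each such $D$, and each $Y$ with $|Y|\le n$ and $k(Y)=O(t)$, one can decide $D\le Y$ within the same time.*

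**Proof** Let $D$ and $A$ be as stated. After renaming, $C$ is a subclause of $D-A$, and there is a retraction $r$ of $D-A$ onto $C$. At most $s$ atoms of $D$ lie outside $U$, so $k(C)$ and $k(D)$ are $O(t)$. Lemma 7 gives anchors for $D$ and a radius $R=O(t^2)$.

*Candidates.* Let $x$ be an element of $C$ that occurs in an atom of $D$ outside $C$. If $x$ is plain in $D$, then it is special in $C$. Otherwise take a path of length at most $R$ in $D$ from $x$ to an anchor or a marked element. Stop the path at its first element of $A$, if it has one. The resulting path lies in $D-A$. It ends at an anchor, at an element of $A$, or at an element marked in $D-A$. Applying $r$, we see that $x$ is within distance $R$ in $C$ of a marked element or of one of $O(1)$ elements that do not depend on $x$.

Try all $n^{O(1)}$ choices of these $O(1)$ elements. By (D), each choice leaves a set of $t^{O(1)}$ possible elements $x$. Add to $C$ at most $n-|C|\le s$ atoms whose arguments come from this set or are new variables. This yields $n^{O(1)}t^{O(s)}$ candidates, which include every required $D$. Discard those with $w(D)\ne w(C)$ and those that fail the conclusion of Lemma 7. Both checks take polynomial time.

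*Subsumption tests.* Let $X$ be a remaining candidate $D$, or let $X=D-A$ for an atom $A$ outside $C$. In the second case add the elements of $A$ to the anchors. Then every special element of $X$ is within distance $R$ in $X$ of an anchor or a marked element.

To decide $X\le Y$, try all images of the anchors. A homomorphism must send each special element to within distance $R$ of one of these images or of a marked element of $Y$. By (D) there are $t^{O(1)}$ possibilities for each. Try all $t^{O(s)}$ assignments for the special elements that occur in atoms outside $U$.

The unassigned elements outside $U$ are plain, and so form paths and cycles. An unassigned element of $U$ that occurs in an atom outside $U$ is also plain, so it lies in just one atom of $U$, a binary one. By Lemma 2 and (C1), there are $O(1)$ such elements and $U$ has bounded treewidth. The graph on the unassigned elements therefore has bounded treewidth, and each assignment is checked in polynomial time.

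Finally, keep $D$ if $D\not\le D-A'$ for every body literal $A'$, and $D-A\le C$ for some $A$ outside $C$. These are tests of the kind just described. ■

## 8 A most general refinement operator

Call a seed *short* if its middle has at most $c+2$ atoms. In particular every tripod is short.

**Definition 6** *Let $C$ be reduced. Then $D\in\rho_2(C)$ if $D$ is reduced, $|D|>|C|$, and one of the following holds:*

1. *$C=\square$, and $D$ is tame or is a copy of a short seed.*
2. *$D$ is a copy of a rod or route whose stub is equivalent to $C$.*
3. *$C$ is wild, $D-A\cong C$ for some body literal $A$, and $w(D)=w(C)$.*

*Non-reduced clauses have no refinements.*

In each case $C\le D$, so $\rho_2$ is a non-redundant refinement operator. Rule 3 is inverse reduction followed by the addition of a literal, as in [7]. The new condition $w(D)=w(C)$ is what keeps its cost under control.

**Proof of Theorem 1** *Completeness.* By induction on size it suffices to find a predecessor for each reduced $D\ne\square$. If $D$ is tame, rule 1 applies.

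If $D$ is wild and $|D|>w(D)$, choose a body literal $A$ outside a smallest wild subclause. Let $C$ be the reduction of $D-A$. Then $w(C)=w(D-A)=w(D)$, so rule 3 applies.

Otherwise $D$ is minimal wild, and by Lemma 2 it is a copy of a seed $W$. If $W$ is short, rule 1 applies. If not, let $C$ be the reduction of its stub $\Sigma$. Then $|D|\ge|W|-c>|\Sigma|\ge|C|$, so rule 2 applies.

The ancestors of a reduced exposed clause are smaller and strictly more general, so they lie in $F$. The search therefore reaches every reduced exposed clause. Since it discards variants, no two clauses tested are equivalent.

*Cost of one refinement.* Write $E=E(F,n)$. Let $C\in F$ be reduced, with $|C|\le n$. We show that $\rho_2(C)(n)$ can be listed in time $(nE)^{O(1)}$. By (C1), only seeds of size at most $n+c$ are relevant, and their copies can be tested for being reduced in polynomial time.

Rule 1 takes polynomial time by Lemma 1 and (C3), since there are $n^{O(1)}$ short seeds.

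Rule 2 applies only if $C$ is tame. There are $n^{O(1)}$ stubs. They and $C$ have bounded treewidth, so the stubs $\Sigma\cong C$ are found in polynomial time. For each of them the middle has at most $n-|\Sigma|+O(1)$ atoms. By (C3), all the seeds and their copies are listed in time $n^{O(1)}2^{O(\max(0,\,n-|\Sigma|))}$. Since $\Sigma\in F$, this is $(nE)^{O(1)}$ by Lemma 6.

Rule 3 takes time $n^{O(1)}t^{O(s)}$, with $U$, $s$ and $t$ as in Lemma 8. If $s$ is below a suitable constant, this is polynomial in $n$. Otherwise let $U$ be a copy of the seed $W$, with $J$ joints. Then $W\le U\le C$, so every generalization of $W$ lies in $F$. Also $|W|+(s-c)\le n$ by (C1). Lemma 4 gives

$$E\ \ge\ (s-c+J)^{\delta(s-c)}.$$

By (C2) we have $t=O(s+J)$, and hence $t^{O(s)}\le E^{O(1)}$.

*Total cost.* At most $E$ clauses are refined, so $(nE)^{O(1)}$ clauses are generated. To decide whether two of them, $D$ and $D'$, are variants, first check that $k(D)=k(D')$ and then test subsumption in both directions. The test $D\le D'$ takes polynomial time if $D$ came from rule 1 or 2, because $D$ then has bounded treewidth. If $D$ came from rule 3, Lemma 8 and the estimate above give time $(nE)^{O(1)}$. The other direction is symmetric. The whole search thus takes $(nE)^{O(1)}$ steps. ■

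**Proof of Theorem 2** Let $F$ be the set of tame clauses. It is closed under generalization, and by Lemma 1 it has $n^{O(1)}$ reduced members of size at most $n$.

Let $\alpha,\beta$ be two ports of one predicate. If its arity is at least 3, there is a rod with caps $(\alpha,\beta)$ and $(\beta,\alpha)$. If it is binary, there is a closed route with hinge $\{\alpha,\beta\}$. Fix such a seed. Its stub is tame, so Lemma 6 gives $E(F,n)\ge2^{n/2}/n^{O(1)}$.

Under a complete non-redundant operator, every reduced exposed clause other than $\square$ is a refinement of a smaller reduced clause, which must lie in $F$. There are $n^{O(1)}$ such clauses, so one of them has at least $2^{n/2}/n^{O(1)}$ refinements of size at most $n$. ■

## 9 Conclusion

Niblett's counterexample is a minimal wild clause, and such clauses force exponential branching on every complete non-redundant operator in the sense of Definition 2. For function-free clauses, however, they do not force a superpolynomial loss of efficiency. The large branchings can be placed exactly where every procedure has a comparable amount of work to do. A single operator, chosen before any data are seen and producing only reduced clauses, is within a polynomial of every adaptive procedure that tests clauses under the same size bound.

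The exponent in Theorem 1 depends on the signature, and we have not tried to make it small. The cost of testing a clause against the data is a separate matter. It is open whether the bound can be improved to $n^{O(1)}E(F,n)$, and whether the theorem extends to function symbols of positive arity.
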